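# Estimation Accuracy over Finite-State Additive Noise Channels: Uncomputability via Hyperbolic Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can be estimated with bounded error over a finite-state additive noise channel whenever their topological entropies satisfy $h_{lin}+2h_{ch}<1$. We ask how small the error can be made, and show that no algorithm can tell. The plant is fixed to be $X(t+1)=2X(t)+V(t)$ with $|V(t)|\le1$, and there is no feedback. Only the channel, including its alphabet, varies. For every power of two $E\ge2^{12}$, it is undecidable whether the optimal worst-case error is at most $E$ or at least $E^2/2048$. This holds even when $h_{lin}+2h_{ch}$ is below any prescribed positive number. Hence the optimal error cannot be approximated within any constant factor, and no checkable sufficient condition for a given accuracy is tight within a constant factor. The proof constructs channels over which every accurate encoder yields a tiling of the hyperbolic plane.

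## I. Introduction

A safety specification for a networked system names a tolerance. A vehicle must be located to within a given distance, whatever the disturbances and whatever errors the link makes. Knowing that the estimation error has some finite bound does not settle whether this is possible. The designer needs the best bound, or at least its order of magnitude.

Boundedness itself is well understood. For memoryless channels it is governed by the zero-error capacity $C_0$ [2], [3]. Saberi, Farokhi and Nair [1] extended this to channels with a hidden finite state: $C_0\ge h_{lin}$ is necessary and $C_0>h_{lin}$ is sufficient, where $h_{lin}$ is the topological entropy of the plant. For additive noise produced by a finite-state machine of topological entropy $h_{ch}$, they proved $1-2h_{ch}\le C_0\le1-h_{ch}$. Two eigenvalue computations therefore give a sufficient condition for bounded errors. The first open problem in the conclusion of [1] is to find conditions that also guarantee a level of performance.

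Several related problems are algorithmically unsolvable. Boche, Böck and Deppe [4], building on [5], proved non-semidecidability results for remote estimation. Their channels are specified by computable real transition probabilities, whose support already cannot be determined. Ordinary capacity is uncomputable for finite-state channels whose input drives the state [6], and for Gaussian networks [7]. Real-time coding without feedback is a decentralized decision problem [8], and such problems are undecidable when the system or its specification is part of the input [9], [10]. None of these results concerns the accuracy attainable for a fixed linear plant over a finitely described channel whose noise ignores the input.

### A. Our contribution

We show that the performance problem of [1] has no algorithmic solution for finite-state additive noise channels, even approximately. The plant is scalar with gain two. The channels satisfy the sufficient condition of [1] with an arbitrarily large margin, so their optimal errors are finite. Nevertheless, an optimal error of at most $E$ cannot be told from one of at least $E^2/2048$.

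The obstruction lies on the achievability side. A rate below $C_0$ can always be certified by exhibiting a finite code. We show that an achievable accuracy cannot always be certified, even after it is relaxed by a constant factor. We also show that decoding the channel input with bounded delay, as the scheme of [1] does, can cost an arbitrarily large factor in accuracy.

The proof uses the geometry of the plant. Its quantization cells at successive times are arranged like the binary tessellation of the hyperbolic plane, and an encoder assigns labels to them. We design a channel that forces the labels to obey the matching rules of a given tile set. The tiling problem for this tessellation is undecidable [11]. The main difficulty is the converse, because the encoder may use its whole history, and additive noise constrains only differences of inputs.

### B. Paper organization

Section II defines the optimal error and states the results. Section III relates the plant to hyperbolic tilings. Section IV constructs the channel, and Section V bounds the estimation error over it. Section VI concludes. Proofs are in the appendices.

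### C. Notation

The channel alphabet is $\mathcal X=\mathbb Z_q$, and entropies and capacities are in base $q$. We write $x(a:b)$ for $(x(a),\dots,x(b))$ and $\mathbb N_0$ for the nonnegative integers.

## II. Estimation Accuracy over Finite-State Additive Noise Channels

### A. Channel model

**Definition 1** (Finite-state additive noise channel [1]). The output at time $t$ is $Q(t)=u(t)+v(t)\in\mathbb Z_q$, where $u(t)$ is the input. The noise $v$ is the label sequence of a walk in a finite strongly connected directed graph, in which edges leaving the same state have different labels. The walk and its initial state are unknown to the encoder and the estimator.

The entropy $h_{ch}$ is the logarithm of the Perron eigenvalue of the graph. It equals the exponential growth rate of the number of noise words. Two input words are *confusable* if they can produce the same output word, that is, if their difference is a difference of two noise words.

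### B. The optimal worst-case error

Throughout, the plant is

$$X(t+1)=2X(t)+V(t),\qquad |V(t)|\le1,\qquad X(0)=0. \tag{1}$$

Thus $h_{lin}=\log_q2$. A *coder-estimator* consists of arbitrary maps $u(t)=\zeta_t(X(0:t))$ and $\hat X(t)=\psi_t(Q(0:t))$. They need not be computable or have finite memory.

**Definition 2** (Optimal errors). Let $e(t)$ be the supremum of $|X(t)-\hat X(t)|$ over all disturbances and channel walks. The optimal *uniform* and *steady-state* errors are

$$\varepsilon=\inf\,\sup_t e(t),\qquad \varepsilon_\infty=\inf\,\limsup_{t\to\infty}e(t),$$

where the infima are over coder-estimators.

Clearly $\varepsilon_\infty\le\varepsilon$. By [1, Prop. 3], both are finite if $h_{lin}+2h_{ch}<1$. Our main result uses tile sets, which are defined in Section III.

**Theorem 1.** Fix a power of two $E\ge2^{12}$ and a rational $\eta\in(0,1)$. From any tile set $\Theta$ one can compute a finite-state additive noise channel with $h_{lin}+2h_{ch}<\eta$ such that, for the plant (1),

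$$\varepsilon\le E\ \text{ if $\Theta$ tiles},\qquad \varepsilon_\infty\ge \frac{E^2}{2048}\ \text{ otherwise}. \tag{2}$$

Consequently, no algorithm distinguishes these two cases.

*Proof:* See Section V. ∎

The following corollaries also concern the plant (1), with $E$ and $\eta$ as in Theorem 1.

**Corollary 1** (No approximation). Let $K\ge1$ and $1\le\kappa<2$. No algorithm returns, for every finite-state additive noise channel with $h_{lin}+2h_{ch}<\eta$, a rational number between $\varepsilon_\infty$ and $K(1+\varepsilon)^\kappa$.

**Corollary 2** (No complete sufficient condition). Let $\mathcal P$ be a recursively enumerable set of finite-state additive noise channels, all having $\varepsilon_\infty<E^2/2048$. Then some such channel with $\varepsilon\le E$ and $h_{lin}+2h_{ch}<\eta$ is not in $\mathcal P$.

Call an encoder *decodable* if there is a $\nu$ such that $Q(0:t)$ determines $u(0:t-\nu)$ for all $t$. Encoders that send consecutive words of a zero-error block code are decodable.

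**Corollary 3** (The cost of decoding). There is a finite-state additive noise channel with $h_{lin}+2h_{ch}<\eta$ and $\varepsilon\le E$ over which every decodable encoder has $\limsup_te(t)\ge E^2/2048$.

*Proof of the corollaries:* See Appendix F. ∎

**Remark 1.** Corollary 2 covers any condition that is established by a finite checkable certificate, such as a feasible point of a convex program or a proof in a fixed sound formal system.

**Remark 2.** In [1] the estimator predicts $X(t+1)$ from $Q(0:t)$. The optimal errors of such a predictor are $2\varepsilon+1$ and $2\varepsilon_\infty+1$, so the choice of convention affects only the constants.

### C. Example: bounded errors without decoding

The following example contains the starting idea. Quantize the state by

$$n(t)=\lfloor (X(t)+1)/2\rfloor. \tag{3}$$

Then $X(t)-2n(t)\in[-1,1)$, so $X(t+1)-4n(t)\in[-3,3)$. Hence

$$n(t+1)-2n(t)\in\{-1,0,1\}. \tag{4}$$

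These increments are the digits of a redundant signed binary expansion [13].

Consider a channel with inputs in $\{-1,0,1\}$, arbitrary hidden states $s(t)\in\{0,1\}$, and integer output $Q(t)=u(t)+s(t+1)-2s(t)$. Send $u(0)=0$ and then $u(t)=n(t)-2n(t-1)$. The first output reveals $s(0)$, and

$$\sum_{i\le t}2^{t-i}Q(i)=n(t)+s(t+1)-2^{t+1}s(0).$$

The estimator thus knows $n(t)$ up to two adjacent values, and achieves error at most 2.

Yet this channel has no spare capacity. If two input words have the same value $\sum_i2^{t-i}u(i)$, their corresponding prefixes differ in value by at most 1. The hidden states can absorb these differences, so the words are confusable. A zero-error code of length $t+1$ therefore has fewer than $2^{t+2}$ words. Since such codes can be concatenated, $C_0\le h_{lin}$.

Here the estimator succeeds while neighbouring cells remain confusable forever. We will use this lasting ambiguity to make the labels of neighbouring cells constrain each other.

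## III. Hyperbolic Tilings and Channel Inputs

### A. The tiling problem

**Definition 3** (Tile sets). A *tile* has five coloured edges: top, left, right, and two bottom edges numbered 0 and 1. A *tile set* $\Theta$ is a finite set of tiles. It *tiles* if there are tiles $T_t(n)\in\Theta$, for $(t,n)\in\mathbb N_0\times\mathbb Z$, such that

- the right edge of $T_t(n)$ matches the left edge of $T_t(n+1)$;
- the top edge of $T_{t+1}(n)$ matches bottom edge $n\bmod2$ of $T_t(\lfloor n/2\rfloor)$.

This is a half-plane of the binary tessellation of the hyperbolic plane. Call $\{(t,n):0\le t\le H,\ 0\le n<2^t\}$ the *triangle* of height $H$. Every finite part of the half-plane, or of the whole tessellation, lies below finitely many consecutive tiles of one row. It is therefore a copy of part of a triangle. By compactness, tiling the whole tessellation, tiling the half-plane and tiling every triangle are equivalent.

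**Proposition 1** (Kari [11]). No algorithm decides whether a given tile set tiles.

Margenstern [12] independently proved undecidability of the hyperbolic tiling problem for another tessellation.

### B. Cells and moves

Fix $\Theta$, write $E=2^{j+3}$ with $j\ge9$, and put

$$R=2^{j+2},\qquad m=8R.$$

A *cell* is a pair $c=(i,\theta)$. Its *index* $i$ lies in $\mathbb Z_m$. Its *row* $\theta:\{-2R,\dots,2R\}\to\Theta$ is a sequence of tiles whose adjacent vertical edges match.

For cells $c=(i,\theta)$ and $c'=(i',\theta')$, let $\delta(c,c')$ be the representative of $i-i'$ in $[-m/2,m/2)$. The cells *agree* if $\theta(y)=\theta'(y+\delta(c,c'))$ whenever both sides are defined.

A *move* is a triple $\sigma=(c,d,c_+)$, with source cell $c=(i,\theta)$, digit $d\in\{-1,0,1\}$ and target cell $c_+=(2i+d,\theta_+)$. We require that, for $|y|\le2R$,

$$\text{the top of }\theta_+(y)\text{ matches bottom edge }(y+d)\bmod 2\text{ of }\theta(\lfloor (y+d)/2\rfloor). \tag{5}$$

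Let $\Sigma$ be the finite set of moves.

### C. Encoding moves as inputs

Let $p=4^{|\Sigma|+1}$, and let $r$ be an odd prime to be chosen later. The channel alphabet is

$$\mathcal X=\mathbb Z_r\times\mathbb Z_p\cong\mathbb Z_{rp}.$$

The first coordinate of a letter is its *tag*. Number the moves from zero, and let $\phi$ send the $k$-th move to $(0,4^k)$. This standard Sidon-type choice ensures that

$$\phi(\sigma_1)+\phi(\sigma_2)+\phi(\sigma_3)\ \text{ determines the multiset }\{\sigma_1,\sigma_2,\sigma_3\}. \tag{6}$$

In particular, each element of

$$\Delta=\{\phi(\sigma)-\phi(\sigma'):\sigma\ne\sigma'\}$$

is nonzero and determines the ordered pair $(\sigma,\sigma')$.

Translating or negating all inputs does not affect confusability. We therefore define a *frame* to be a pair $(u_0,s)\in\mathcal X\times\{\pm1\}$. It *contains* the letters $u_0+s\phi(\sigma)$, $\sigma\in\Sigma$.

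**Lemma 1.** Suppose that $u_1,u_2,u_3$ have pairwise differences in $\Delta$. Then exactly one frame contains all three. This frame also contains every $u$ such that $u-u_1$, $u-u_2$ and $u-u_3$ lie in $\Delta$.

*Proof:* See Appendix A. ∎

## IV. An Additive Noise Channel that Tests a Tiling

We first define an automaton that reads the difference of two input words. We then realize its behaviour by additive noise.

### A. The monitor

The state set $\mathcal Z$ of the *monitor* consists of an idle state $\circ$ and the ordered pairs $(c,c')$ of distinct cells with $|\delta(c,c')|\le R$. Write $[c,c']$ for $\circ$ if $c=c'$, and for $(c,c')$ otherwise. The *offset* of the state $[c,c']$ is $\delta(c,c')$.

In state $z$, the monitor reads a letter $g\in\mathcal X$ as follows.

1. If $z=\circ$ and $g=0$, it makes a *regular* step to $\circ$.
2. Suppose that $g=\phi(\sigma)-\phi(\sigma')\in\Delta$, where $\sigma=(c,d,c_+)$ and $\sigma'=(c',d',c'_+)$, and that $z=[c,c']$. Put $\delta_+=\delta(c_+,c'_+)$.
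   - If $|\delta_+|>R$, the monitor *stops*.
   - If $|\delta_+|\le2$, it makes a regular step to $[c_+,c'_+]$.
   - If $3\le|\delta_+|\le R$ and $c_+,c'_+$ agree, it makes a regular step to $[c_+,c'_+]$.
3. In every other case it records a *fault* and goes to $\circ$.

In case 2 we have $\delta_+=2\delta(c,c')+d-d'$ as integers, since $2R+2<m/2$. So the absolute offset plus 2 at most doubles in each step. As $R=2^{j+2}$,

$$\text{from an absolute offset of at most 2, the monitor cannot stop within } j\text{ steps}. \tag{7}$$

Negating the word that the monitor reads merely reverses the pairs in its run.

### B. The noise machine

Reserve the tag 0, and a separate nonzero tag $\tau(z,x)$ for each $(z,x)\in\mathcal Z\times\mathbb Z_p$. The number $r_0=|\mathcal Z|p+1$ of reserved tags does not depend on $r$. Choose disjoint sets $\mathcal J_0,\mathcal J_1\subset\mathcal X$ such that

- **J1:** the elements of $\mathcal J_0\cup\mathcal J_1$ have distinct unreserved tags;
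- **J2:** every letter with a nonzero tag belongs to $\mathcal J_1-\mathcal J_0$.

An active state of the noise machine is a triple $(z,\beta,k)$. It consists of a monitor state, a bit, and a counter $0\le k<2j$. The states $(\circ,0,0)$ and $(\circ,1,0)$ are merged into one *rest* state, from which the machine may use either bit. There are two kinds of step.

- **Ordinary step.** Choose $x\in\mathbb Z_p$ such that the monitor does not stop on $(0,x)$ in state $z$. Emit the noise $(\tau(z,x),\beta x)$, update $z$ as the monitor does, and keep $\beta$.
- **Jump.** Choose a bit $\beta'$ and emit any element of $\mathcal J_{\beta'}$. Set $z$ to $\circ$ and the bit to $\beta'$.

The counter increases by one if it is already positive, if the step is a jump, or if the monitor records a fault. When it reaches $2j$, the machine emits the noise 0 for $G\ge1$ steps and returns to rest.

We keep only the states reachable from rest. Parallel edges are removed by including the last noise letter in the state, which does not change the noise words.

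**Lemma 2.** One can compute $G$, $r$, $\mathcal J_0$ and $\mathcal J_1$ such that J1 and J2 hold and the machine defines a finite-state additive noise channel with $h_{lin}+2h_{ch}<\eta$.

*Proof:* See Appendix B. ∎

Denote this channel by $\mathscr C_\Theta$.

**Lemma 3.** Run the monitor from $\circ$ on $u(0:t)-u'(0:t)$. If it does not stop, and has no fault at any time up to $t-2j$, then $u(0:t)$ and $u'(0:t)$ are confusable over $\mathscr C_\Theta$.

*Proof:* See Appendix C. ∎

## V. State Estimation over the Constructed Channel

**Theorem 2.** If $\Theta$ tiles, then the plant (1) can be estimated over $\mathscr C_\Theta$ with $e(t)\le R+1$ for all $t$.

*Proof:* See Appendix D. ∎

**Theorem 3.** If some coder-estimator for (1) over $\mathscr C_\Theta$ has $\limsup_te(t)<2^{2j-5}$, then $\Theta$ tiles.

*Proof:* See Appendix E. ∎

**Remark 3.** In Theorem 3 the encoder need not use the quantizer (3), or even the letters $\phi(\sigma)$. However, a fault postpones the separation of two trajectories by $j$ steps, which an accurate encoder cannot afford once they are far apart. This forces its inputs into frames, and so attaches a signed binary expansion to each trajectory. The values of these expansions fill a set of positive measure. Near a density point of that set, the inputs describe arbitrarily large tiled triangles.

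*Proof of Theorem 1:* We have $R+1\le E$ and $2^{2j-5}=E^2/2048$. Lemma 2 and Theorems 2 and 3 give (2). Undecidability follows from Proposition 1. ∎

**Remark 4.** The converse uses only disturbances in $\{-1,1\}$ and noise walks that start at rest. Theorem 1 therefore also holds for two-valued disturbances, and when the channel is known to start at rest.

## VI. Conclusion

Topological entropies give a simple sufficient condition for bounded estimation over finite-state additive noise channels. We have shown that the size of the best bound admits no computable description, even up to a constant factor and even for a scalar plant with gain two.

The alphabet and state set of our channels grow with the tile set. We have not shown that any single channel has a noncomputable optimal error. The corresponding questions for a fixed alphabet, for erasure channels and for memoryless channels are not settled here. Nor do we know whether the gap between $E$ and $E^2$ can be widened.

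## Appendix A: Proof of Lemma 1 (frames)

After a translation, $u_1=\phi(\sigma_1)$ and $u_2=\phi(\sigma_2)$ with $\sigma_1\ne\sigma_2$. Since $u_1-u_2$ determines this ordered pair, exactly two frames contain $u_1$ and $u_2$:

$$F_+=(0,+1),\qquad F_-=(\phi(\sigma_1)+\phi(\sigma_2),-1).$$

Suppose that $u-u_1=\phi(\rho)-\phi(\rho')$ and $u-u_2=\phi(\omega)-\phi(\omega')$ both lie in $\Delta$. By (6),

$$\{\sigma_1,\rho,\omega'\}=\{\sigma_2,\omega,\rho'\}.$$

As $\rho'\ne\rho$, either $\rho'=\sigma_1$ or $\rho'=\omega'$. In the first case $u=\phi(\rho)$ lies in $F_+$. In the second, $\{\sigma_1,\rho\}=\{\sigma_2,\omega\}$. Then $\rho=\sigma_2$, and $u$ lies in $F_-$.

Next take $u=\phi(\rho)$ in $F_+$ and $u'=\phi(\sigma_1)+\phi(\sigma_2)-\phi(\rho')$ in $F_-$, both different from $u_1,u_2$. Then $\rho,\rho'\notin\{\sigma_1,\sigma_2\}$. An identity $u-u'=\phi(\omega)-\phi(\omega')$ would give $\{\rho,\rho',\omega'\}=\{\sigma_1,\sigma_2,\omega\}$. This forces $\sigma_1=\omega'=\sigma_2$, which is false. Hence $u-u'\notin\Delta\cup\{0\}$.

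It follows that $u_3$ lies in exactly one of $F_+$ and $F_-$, and that every $u$ as in the lemma lies in the same one. ∎

## Appendix B: Proof of Lemma 2 (entropy of the channel)

For each unreserved tag $\tau$, draw $(\beta_\tau,x_\tau)\in\{0,1\}\times\mathbb Z_p$ independently and uniformly, and put $(\tau,x_\tau)$ in $\mathcal J_{\beta_\tau}$. Then J1 holds.

Fix a letter $(w,x)$ with $w\ne0$. Since $r$ is an odd prime, there are at least $(r-1)/2-r_0$ disjoint pairs $\{\tau,\tau+w\}$ of unreserved tags. Each pair independently represents $(w,x)$ in $\mathcal J_1-\mathcal J_0$ with probability $1/(4p)$. So J2 fails with probability at most

$$rp\,\bigl(1-1/(4p)\bigr)^{(r-1)/2-r_0}.$$

This is below 1 for all large $r$. Suitable sets can then be found by exhaustive search.

Different steps from one state emit different tags, with one exception. The two ordinary steps from rest with the same $x\ne0$ share a tag, but they differ in the second coordinate. Every state can return to rest by jumping until the counter is full. Thus Definition 1 is satisfied.

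At most $2r_0$ noise letters are emitted by steps other than jumps. Jumps occur only in stretches of at most $2j$ steps, each followed by $G$ zeros. A noise word of length $n$ therefore contains at most $2j(n/G+2)$ jumps. The number of such words is at most $(2r_0+1)^nq^{2j(n/G+2)}$. Hence

$$h_{lin}+2h_{ch}\le\log_q\!\big(2(2r_0+1)^2\big)+4j/G.$$

Take $G\ge8j/\eta$, and take $r$ large enough that the first term is below $\eta/2$. ∎

## Appendix C: Proof of Lemma 3 (confusable inputs)

We construct noise words $v,v'$ with $v'-v=u-u'$. Both walks start at rest and follow the given monitor run. The walk for $v$ always uses bit 0, and the walk for $v'$ always uses bit 1.

If the next input difference is $(0,x)$, both walks take the ordinary step for $x$. It is available because the monitor does not stop. The noise letters are $(\tau(z,x),0)$ and $(\tau(z,x),x)$.

If the difference has a nonzero tag, the monitor records a fault and goes to $\circ$. By J2, the two walks can make jumps whose noise letters have the required difference.

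The counters stay at zero until the first fault. From that fault on, $2j$ steps are available, including the fault itself. This suffices to reach time $t$. ∎

## Appendix D: Proof of Theorem 2 (achievability)

Let $T$ be a tiling, and let $n(t)$ be given by (3). Associate with a trajectory the cells

$$c(t)=\big(n(t)\bmod m,\ (T_t(n(t)+y))_{|y|\le2R}\big).$$

The encoder sends $u(0)=0$ and, for $t\ge1$,

$$u(t)=\phi\big(c(t-1),\,n(t)-2n(t-1),\,c(t)\big).$$

The argument of $\phi$ is a move, by (4) and Definition 3.

Consider two trajectories that produce the same outputs, and mark the second by primes. Put $g=u-u'=v'-v$. All inputs have tag zero, so the two noise words have the same tags. We prove by induction that

- $|n(t)-n'(t)|\le R$;
- if $g(t)\ne0$, both walks take at time $t$ a regular ordinary step, with opposite bits.

At time 0 we have $g(0)=0$ and $n(0)=n'(0)=0$. Let $t\ge1$. By induction and (4),

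$$|n(t)-n'(t)|\le2R+2<m/2.$$

If $g(t)=0$, the two moves coincide. So do their indices, and hence $n(t)=n'(t)$.

Suppose that $g(t)\ne0$. Jump letters and the zero letter are determined by their tags. Both walks therefore take ordinary steps with the same pair $(z,x)$ and opposite bits. Exchanging the trajectories if needed, assume that $v'$ uses bit 1, so that $g(t)=(0,x)$. We claim that

$$z=[c(t-1),c'(t-1)].$$

If $g(t-1)\ne0$, the previous step was regular. It led to $\circ$ if the two cells coincide. Otherwise it led to a non-idle state, so the bits have not changed since that step, and the state is $(c(t-1),c'(t-1))$.

If $g(t-1)=0$, the two cells coincide. A non-idle state can be entered only by an ordinary step with $x\ne0$, and that step keeps its bit. So $z\ne\circ$ would imply $g(t-1)\ne0$. This proves the claim.

The monitor thus reads the difference of two moves from the state given by their sources. Their targets have offset $n(t)-n'(t)$, and they agree because both are cut from row $t$ of $T$. So there is no fault. The step exists in the machine, so the monitor does not stop. It is therefore regular, and $|n(t)-n'(t)|\le R$. This completes the induction.

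All plant states consistent with $Q(0:t)$ lie in an interval of length $2R+2$. The estimator returns its midpoint. ∎

## Appendix E: Proof of Theorem 3 (converse)

Put $M=2^{j-4}$. By hypothesis there is a $t_0$ such that, whenever two trajectories have confusable inputs up to a time $t\ge t_0$,

$$|X(t)-X'(t)|<2^jM. \tag{8}$$

A *node* of depth $t$ is a disturbance word $a\in\{-1,1\}^t$. It determines a state $X_a=X(t)$ and an input word, whose last letter we denote by $u(a)$. Distinct nodes of one depth have distinct integer states of equal parity.

For nodes $a,b$ of equal depth, the *run* of $(a,b)$ is the monitor run from $\circ$ on the difference of their input words. We call $a$ and $b$

- *linked* if this run has only regular steps and ends at an absolute offset of at most 2;
- *remote* if $|X_a-X_b|\ge M$.

Both relations are symmetric. Every node is linked to itself. By Lemma 3, linked nodes have confusable inputs.

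Let $t_1=t_0+j$. For $t\ge t_1$, the *family* of a node of depth $t$ consists of the $2^j$ nodes of that depth which share its ancestor at depth $t-j$. Fewer than $M$ nodes fail to be remote from a given node, and $2^{j-1}=8M$. Hence

$$\text{any half of a family contains a node remote from any eight given nodes}. \tag{9}$$

### 1) Remote pairs make regular steps

Let $a,b$ be remote nodes of depth $t\ge t_1$ whose ancestors at depth $t-j$ are linked. By (7), their run has not stopped by time $t$.

Suppose that its absolute offset is then at most 2. Extend both nodes by the same $j$ disturbances. By (7) the run still does not stop, and it has no fault up to time $t-j$. The extensions are therefore confusable by Lemma 3. Their states differ by at least $2^jM$, contrary to (8).

So the absolute offset at time $t$ lies between 3 and $R$. In particular:

- the last step of the run is regular;
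- $u(a)-u(b)\in\Delta$;
- the two cells of the final state are distinct and agree.

### 2) Every node determines a move

Take two linked nodes of depth $t-j$, possibly equal, with $t\ge t_1$. Let $U$ be the set of their descendants at depth $t$. We show that a unique frame contains $u(b)$ for all $b\in U$.

By (9), $U$ contains three pairwise remote nodes. By part 1 and Lemma 1, their inputs lie in a unique frame $F$. Given $b\in U$, choose a second pairwise remote triple in $U$, remote from $b$ and from the first triple. By Lemma 1, $F$ contains the inputs of the second triple. A second application of the lemma shows that $F$ contains $u(b)$.

Thus each family has a unique frame, and families with linked ancestors have the same frame. Using the frame of its family, write the input of each node $a$ of depth at least $t_1$ as

$$u(a)=u_0+s(a)\phi(\sigma(a)),\qquad \sigma(a)=(c^-(a),d(a),c(a)).$$

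### 3) Successive moves fit together

Let $a$ have depth at least $t_1$, and let $a'$ be a child of $a$. We claim that

$$s(a')=s(a),\qquad c^-(a')=c(a). \tag{10}$$

The parents of the family of $a'$ form half of the family of $a$. Choose $b_1,b_2$ in this half, remote from $a$ and from each other. Extend them to $b_1',b_2'$ by the last disturbance of $a'$. These nodes lie in the family of $a'$ and are remote from $a'$.

By part 1, the run of $(a,b_i)$ ends in $(c(a),c(b_i))$, with the order reversed if $s(a)=-1$. The next step, for $(a',b_i')$, is regular. So this same state is $(c^-(a'),c^-(b_i'))$, with the order reversed if $s(a')=-1$.

If the signs differed, we would have $c(b_1)=c^-(a')=c(b_2)$. This contradicts part 1 for $(b_1,b_2)$. The signs therefore coincide, and (10) follows.

### 4) Nodes with nearby positions are linked

Fix a node $o$ of depth $t_1$. Negating all inputs preserves (8) and reverses the sign of every frame. We may thus assume that $s(o)=1$. By (10), the sign is then $+1$ on all descendants of $o$.

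Let $P(o)$ be an integer representing the index of $c(o)$. Define the *position* of each descendant recursively by

$$P(a')=2P(a)+d(a'),$$

where $a'$ is a child of $a$. By (10), the index of $c(a)$ is $P(a)\bmod m$.

We claim that descendants $a,b$ of equal depth with $|P(a)-P(b)|\le2$ are linked, and that their run ends in $[c(a),c(b)]$. This is clear for $a=b=o$.

For the induction step, note that the positions of the parents also differ by at most 2. So every pair of proper ancestors at equal depth is linked: by induction below $o$, and trivially at or above $o$. By part 2, $a$ and $b$ have the same frame. Hence

$$u(a)-u(b)=\phi(\sigma(a))-\phi(\sigma(b)).$$

By induction and (10), the monitor reads this letter in state $[c^-(a),c^-(b)]$. If $\sigma(a)=\sigma(b)$, rule 1 applies. Otherwise rule 2 applies with $|\delta_+|\le2$. In both cases the step is regular, which proves the claim.

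### 5) Nodes with nearby positions carry the same tiles

Let $a,b$ be as in part 4, and write $\theta_a$ for the row of $c(a)$. Choose $f$ in the family of $a$, remote from both $a$ and $b$. The three nodes have the same frame. By part 1, $c(f)$ agrees with $c(a)$ and with $c(b)$. The offsets

$$\delta_a=\delta(c(a),c(f)),\qquad \delta_b=\delta(c(b),c(f))$$

have absolute value at most $R$.

The integers $\delta_a-\delta_b$ and $P(a)-P(b)$ are congruent modulo $m$ and differ by at most $2R+2$. They are therefore equal. Consequently, for $|y|\le R$,

$$\theta_a(y)=\theta_f(y+\delta_a)=\theta_b\big(y+P(a)-P(b)\big). \tag{11}$$

### 6) Extracting a tiled triangle

Say that a descendant of $o$ has *level* $\ell$ if its depth is $t_1+\ell$. Define

$$C_\ell=2^{-\ell}\bigcup_{a\text{ of level }\ell}[P(a)-1,P(a)+1].$$

Since $|d(a)|\le1$, these sets decrease with $\ell$.

Nodes with equal positions are linked. By (8), at most $2^jM$ nodes of one level share a position. There are $2^\ell$ nodes at level $\ell$, so $C_\ell$ has Lebesgue measure at least $2^{-j}/M$. The same bound holds for $C=\bigcap_\ell C_\ell$.

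Fix $H$. By the Lebesgue density theorem, $C$ has relative measure greater than $1-2^{-H}$ in some dyadic interval $I$ of length $2^{-\ell_0}$, with $\ell_0\ge0$. For $\ell_0\le\ell\le\ell_0+H$, every dyadic interval $2^{-\ell}[y,y+1]\subseteq I$ meets $C_\ell$ in positive measure. So some node $a$ of level $\ell$ *covers* $y$, meaning that $P(a)\in\{y,y+1\}$.

These pairs $(\ell,y)$ form a copy of the triangle of height $H$. Put

$$T_\ell(y)=\theta_a(y-P(a)),$$

where $a$ covers $y$. By (11), this does not depend on the choice of $a$.

For the horizontal rule, let $a$ cover $y$ and let $b$ cover $y+1$. Then $|P(a)-P(b)|\le2$, and (11) gives $T_\ell(y+1)=\theta_a(y+1-P(a))$. The two tiles are consecutive in the row $\theta_a$, so they match.

For the vertical rule, let $a'$ cover $y$ at level $\ell+1$. Its parent $a$ covers $\lfloor y/2\rfloor$. By (10), $\sigma(a')$ is a move from $c(a)$ to $c(a')$. Apply (5) at the coordinate $y-P(a')$. It says that the top of $T_{\ell+1}(y)$ matches bottom edge $y\bmod2$ of $T_\ell(\lfloor y/2\rfloor)$.

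Thus every triangle can be tiled, and $\Theta$ tiles. ∎

## Appendix F: Proofs of Corollaries 1–3

*Corollary 1.* Choose $E$ with $K(1+E)^\kappa<E^2/2048$. On $\mathscr C_\Theta$, the algorithm would return a number below $E^2/2048$ exactly when $\Theta$ tiles. This contradicts Proposition 1.

*Corollary 2.* Otherwise $\mathscr C_\Theta\in\mathcal P$ exactly when $\Theta$ tiles. The tile sets that tile would then be recursively enumerable. So are those that do not, by a search for an untileable triangle. This contradicts Proposition 1.

*Corollary 3.* Let $\Theta$ consist of one tile with all edges of the same colour. Then $\varepsilon\le E$. Suppose that an encoder is decodable with delay $\nu$ and achieves $\limsup_te(t)<E^2/2048$.

Apply part 6 of Appendix E with $H=\nu+2$, and choose a covering node for each site in the bottom row of the triangle. Consecutive chosen nodes have positions within 2, so they are linked and hence confusable. Their ancestors $\nu$ levels earlier cover four sites, so these ancestors do not all have the same position.

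Some two consecutive nodes therefore have ancestors whose positions differ by 1 or 2. By part 4, the run of those ancestors ends in a non-idle state, so their input words differ. This contradicts decodability. ∎
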